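# Doubly High-Dimensional Contextual Bandits: A Second-Moment Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central difficulty in analyzing a bandit algorithm is that it learns from data produced by its own decisions. Cai, Chen, Wainwright and Zhao (2023) faced this difficulty in a contextual bandit with a low-rank bilinear reward. Using empirical process theory and matrix concentration, they showed that their Hi-CCAB algorithm has time-averaged regret of order $T^{-1/6}\log T$. We give a short, self-contained proof of their theorem. Its probabilistic tools are the orthogonality of martingale differences and Chebyshev's inequality. The main step splits the exploration rounds into two blocks, either of which suffices to make the design well conditioned. The proof also gives a stronger bound, which holds at every horizon, has no logarithmic factors, and saves a factor of the square root of the context dimension in its leading terms.

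## 1. Introduction

Firms increasingly leave assortment and pricing decisions to algorithms that learn while they operate. Cai et al. (2023), henceforth CCWZ, model such problems as contextual bandits in which actions and contexts are both high-dimensional and interact through a low-rank matrix. Their main theorem bounds the expected regret of a procedure called Hi-CCAB. The procedure takes a few lines to describe, but the proof of the theorem is long and draws on much of high-dimensional probability. This raises a question: how much of that machinery does the theorem need? We show that two variance calculations are enough.

### 1.1. Background and Our Approach

The error of a penalized least-squares estimator is governed by the curvature of the loss and by its gradient at the true parameter. CCWZ prove a high-probability bound for each. For the curvature they use two truncations, a covering argument, exponential moments, the functional Hoeffding inequality, symmetrization and contraction. For the gradient they use chi-square tails, an exponential-moment recursion and the matrix Bernstein inequality.

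We start from two observations. First, the gradient enters the regret linearly, so its second moment is all that is needed.

Second, the curvature needs only a summable failure probability. By time $t$ there are about $t^{2/3}$ exploration rounds, so Chebyshev's inequality gives a failure probability of order $t^{-2/3}$, which is not summable. However, adding observations can only increase a Gram matrix. If the full design is badly conditioned, then so are *both halves* of the exploration sample. This squares the failure probability, and $t^{-4/3}$ is summable.

### 1.2. Main Contributions

1. **An elementary proof.** We prove Theorem 1 of CCWZ for the same algorithm and model. We use none of their lemmas and no outside concentration theorem. The argument has no truncation, covering or exponential moment.

2. **A stronger bound.** The logarithmic factors disappear, and both leading terms shrink by a factor of order at least $\sqrt{d_x}$, where $d_x$ is the context dimension. The burn-in period depends only on the dimensions and the exploration variance.

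### 1.3. Related Literature

**Doubly High-Dimensional Bandits.** The model, the algorithm and the target theorem are due to CCWZ. We also keep their overall plan, which passes from curvature and gradient to estimation error, and then to regret. We know of no other proof of their theorem. Our comparisons refer to the arXiv version; we have not examined the proofs in the later journal version.

**Least Squares with Adaptive Designs.** Controlling adaptive least squares through the smallest eigenvalue of the Gram matrix goes back at least to Lai and Wei (1982). Bastani et al. (2021) use this approach for greedy bandit policies. The closest argument to ours is that of Kannan et al. (2018). They show that Gaussian perturbations supply curvature, bound the estimation error by a noise term divided by the smallest eigenvalue, and bound greedy regret by the estimation error. Their eigenvalue bound requires truncation and a matrix concentration inequality of Tropp (2011). Our two-block argument takes the place of that step. Sivakumar et al. (2020) and Li et al. (2022) treat low-rank parameters, for an episodic greedy algorithm and an explore-then-commit algorithm respectively.

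**Low-rank Estimation and Weak Moment Assumptions.** The basic inequality for nuclear-norm regularization is standard (e.g., Negahban and Wainwright 2011), as is the subgradient bound that we combine with it. Amplifying Chebyshev's inequality over blocks is the idea behind median-of-means estimation (Nemirovsky and Yudin 1983, Hsu and Sabato 2016). Here the blocks appear only in the analysis, and positivity lets one good block play the role of a majority. For independent samples, it is well known that lower bounds on Gram matrices need only weak assumptions (Koltchinskii and Mendelson 2015, Oliveira 2016).

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\operatorname{vec}(A)$ lists the entries of $A$ as a vector. The relation $A\succeq A'$ means that $A-A'$ is positive semidefinite.

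### 1.5. Outline

Sections 2 and 3 recall the model and the algorithm. Section 4 states the regret bound and derives it from two lemmas, and Section 5 concludes. The lemmas are proved in Section EC.1. Section EC.2, which the proof does not use, deals with an inconsistency in how CCWZ parametrize the exploration variance.

## 2. Problem Formulation

### 2.1. Formalizing the Model

An unknown matrix $\Theta^*\in\mathbb R^{d_a\times d_x}$ has rank $r$. In round $t$, the firm sees contexts $x_{t,1},\dots,x_{t,L}\sim N(0,I_{d_x})$, takes an action $a_t\in\mathbb R^{d_a}$, and then receives rewards

$$y_{t,\ell}=a_t^\top\Theta^*x_{t,\ell}+\varepsilon_{t,\ell},\qquad \varepsilon_{t,\ell}\sim N(0,\sigma^2),\qquad \ell=1,\dots,L.$$

Each Gaussian draw, here and in the algorithm, is independent of everything that precedes it. Let $\mathcal F_t$ be the history through the end of round $t$, including the estimate computed in that round.

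### 2.2. Firm's Objective and Regret

As in the analysis of CCWZ, the constraint set is the Euclidean unit ball. Put $b_t=\sum_{\ell}x_{t,\ell}$, and let $a_t^*$ maximize $a^\top\Theta^*b_t$ over $\|a\|\le1$. The time-averaged regret is

$$\mathcal R(T)=\frac1T\sum_{t=1}^T\rho_t,\qquad \rho_t=\mathbb E\big[(a_t^*-a_t)^\top\Theta^*b_t\big].$$

## 3. Algorithm

Hi-CCAB has a regularization parameter $\lambda_0\ge0$, an exploration variance $v>0$, and a deterministic set $\mathcal J$ of exploration rounds. It starts from any, possibly random, $\hat a_1$ in the unit ball. Ties below may be broken by any measurable rule.

### 3.1. Step 1: Low-rank Representation Learning

At the end of round $t$, compute

$$\widehat\Theta_t\in\arg\min_\Theta\Big\{\frac1{2Lt}\sum_{s=1}^t\sum_{\ell=1}^L\big(a_s^\top\Theta x_{s,\ell}-y_{s,\ell}\big)^2+\frac{\lambda_0}{\sqrt t}\|\Theta\|_*\Big\}.\tag{1}$$

### 3.2. Step 2: Policy Learning

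In round $t\ge2$, let $\hat a_t$ maximize $a^\top\widehat\Theta_{t-1}b_t$ over $\|a\|\le1$. In every round, play $a_t=\hat a_t+\delta_t$, where $\delta_t\sim N(0,vI_{d_a})$ if $t\in\mathcal J$ and $\delta_t=0$ otherwise.

The schedule is $\mathcal J=\{\lfloor w^{3/2}\rfloor:w=1,2,\dots\}$. We use only that the number $n_t$ of exploration rounds up to time $t$ satisfies

$$|n_t-t^{2/3}|\le2.\tag{2}$$

Indeed, $n_t$ counts the positive integers $w<(t+1)^{2/3}$, so it is within $1$ of $t^{2/3}$. Hence (2) also holds if round 1 is left unperturbed, or if the schedule is delayed by one round as in the pseudocode of CCWZ.

## 4. Regret Analysis

### 4.1. Instance-dependent Regret Bound

Define an effective dimension and a burn-in period by

$$p=(1+v+v^{-1})\,d_ad_x,\qquad B=\lceil 11p\rceil^3.$$

**Theorem 1.** *In the setting of Sections 2 and 3, for every $T\ge1$,*

$$\mathcal R(T)\le\frac{10B\sqrt L\,\|\Theta^*\|_F}{T}+\frac{29}{v\,T^{1/6}}\Big(\lambda_0\sqrt{rL}+\sigma\sqrt{2d_x}\Big).\tag{3}$$

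The theorem of CCWZ, which is written in terms of an exploration parameter $h$, follows by comparing terms.

**Corollary 1 (Theorem 1 of CCWZ).** *Let $v=h^2$ with any $h>0$, or let $v=h$ with $0<h\le\sqrt{d_x}$. Put $C_h=135(1+v+v^{-1})^3$ and $B_{\rm init}=C_h(d_x+d_a)^6\log^4(d_x+d_a)$. For all $T\ge B_{\rm init}$,*

$$\begin{aligned}\mathcal R(T)\le{}&\frac{c_1B_{\rm init}+c_2\log T}{T}\sqrt{Ld_x}\,\|\Theta^*\|_{\rm op}+\frac{c_3}{T^{1/6}}\,\frac{\lambda_0\sqrt{2rd_xL}}{h^2}\\&+\frac{c_4\log T}{T^{1/6}}\,\frac{d_x(\sqrt L+\sqrt{L\log L})+3\sqrt{d_xL}\log L+2\sqrt{Ld_x}}{h^2}\,\sigma,\end{aligned}\tag{4}$$

*with $(c_1,c_2,c_3,c_4)=(10,0,29,42)$.*

*Proof.* Since $4d_ad_x\le(d_a+d_x)^2$ and $\log^42>1/5$, we have $B\le(12p)^3\le B_{\rm init}$. Now substitute $\|\Theta^*\|_F\le\sqrt{d_x}\|\Theta^*\|_{\rm op}$ and $1/v\le\sqrt{d_x}/h^2$ into (3), and use $\log T\ge1$. ∎

**Remark 1 (The parameter $h$).** CCWZ print the perturbation law as $N(0,hI)$, but their proofs take $\|\delta_t/h\|^2$ to be chi-square. The theorem that they analyze therefore has $v=h^2$, and Corollary 1 covers it for every $h$. Section EC.2 shows that the printed convention $v=h$ must be a misprint, because (4) can then fail for large $h$.

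**Remark 2 (Data-dependent regularization).** Like Theorem 1 of CCWZ, our statements treat $\lambda_0$ as a number. If it is computed from the first round of data, the same proof gives (3) and (4) with $\mathbb E\lambda_0$ in place of $\lambda_0$. This is because (6) below holds pathwise and $B$ does not involve $\lambda_0$.

### 4.2. Proof of Theorem 1

We first bound the estimation error in expectation, and then convert it into regret.

#### 4.2.1. Bounding the Estimation Error

Let $\Delta_t=\widehat\Theta_t-\Theta^*$ and $z_{s,\ell}=\operatorname{vec}(a_sx_{s,\ell}^\top)$. Define the Gram matrix, the noise vector and the event of good curvature by

$$G_t=\frac1L\sum_{s=1}^t\sum_{\ell=1}^Lz_{s,\ell}z_{s,\ell}^\top,\qquad \xi_t=\frac1L\sum_{s=1}^t\sum_{\ell=1}^L\varepsilon_{s,\ell}z_{s,\ell},\qquad \mathcal E_t=\Big\{G_t\succeq\frac{v\,t^{2/3}}6I\Big\}.$$

**Proposition 1.** *For every $t\ge B$,*

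$$\mathbb E\min\{\|\Theta^*\|_F,\|\Delta_t\|_F\}\le\Big(\frac Bt\Big)^{4/3}\|\Theta^*\|_F+\frac{12}{v\,t^{1/6}}\Big(\lambda_0\sqrt r+\sigma\sqrt{2d_x/L}\Big).$$

*Proof.* There are three steps.

*Step 1: The basic inequality.* Put $u=\operatorname{vec}(\Delta_t)$. The objective in (1) is no larger at $\widehat\Theta_t$ than at $\Theta^*$. Multiplying by $t$ and expanding the squares gives

$$\tfrac12u^\top G_tu\le\xi_t^\top u+\lambda_0\sqrt t\,\big(\|\Theta^*\|_*-\|\widehat\Theta_t\|_*\big).\tag{5}$$

Take a compact singular value decomposition $\Theta^*=USV^\top$, and let $P=UV^\top$. Then $\|P\|_{\rm op}\le1$, $\|P\|_F=\sqrt r$ and $\langle P,\Theta^*\rangle=\|\Theta^*\|_*$. It follows that

$$\|\Theta^*\|_*-\|\widehat\Theta_t\|_*\le\langle P,\Theta^*-\widehat\Theta_t\rangle\le\sqrt r\,\|u\|.$$

On $\mathcal E_t$, the left side of (5) is at least $vt^{2/3}\|u\|^2/12$. Therefore

$$\|\Delta_t\|_F\le\frac{12}{v\,t^{2/3}}\big(\|\xi_t\|+\lambda_0\sqrt{rt}\big)\qquad\text{on }\mathcal E_t.\tag{6}$$

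*Step 2: Curvature and noise.* The following two lemmas are proved in Section EC.1.

**Lemma 1.** *For $t\ge B$, we have $\mathbb P(\mathcal E_t^c)\le(B/t)^{4/3}$.*

**Lemma 2.** *For $t\ge B$, we have $\mathbb E\|\xi_t\|^2\le2\sigma^2d_xt/L$.*

*Step 3: Taking expectations.* On $\mathcal E_t^c$, bound the minimum by $\|\Theta^*\|_F$ and apply Lemma 1. On $\mathcal E_t$, bound it by (6) and apply Lemma 2, using $\mathbb E\|\xi_t\|\le(\mathbb E\|\xi_t\|^2)^{1/2}$. ∎

#### 4.2.2. Bounding the Expected Regret

The perturbation $\delta_{t+1}$ is centered and independent of $b_{t+1}$. Thus $\rho_{t+1}=\mathbb E g$, where

$$g=(a_{t+1}^*-\hat a_{t+1})^\top\Theta^*b_{t+1}.$$

Both actions lie in the unit ball, so $g\le2\|\Theta^*b_{t+1}\|$. For $t\ge1$, the greedy choice ensures $(a_{t+1}^*-\hat a_{t+1})^\top\widehat\Theta_tb_{t+1}\le0$, so also $g\le2\|\Delta_tb_{t+1}\|$.

The vector $b_{t+1}\sim N(0,LI)$ is independent of $\mathcal F_t$. Hence $\mathbb E[\|Ab_{t+1}\|\mid\mathcal F_t]\le\sqrt L\|A\|_F$ for any $\mathcal F_t$-measurable matrix $A$. Every round therefore has expected regret at most $2\sqrt L\|\Theta^*\|_F$, and for $t\ge1$,

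$$\rho_{t+1}\le2\sqrt L\;\mathbb E\min\{\|\Theta^*\|_F,\|\Delta_t\|_F\}.$$

Use the first bound for rounds up to $B+1$, and the second with Proposition 1 for later rounds. Comparison with integrals gives $\sum_{t>B}(B/t)^{4/3}\le3B$ and $\sum_{t\le T}t^{-1/6}\le\frac65T^{5/6}$. We obtain

$$T\,\mathcal R(T)\le2(4B+1)\sqrt L\,\|\Theta^*\|_F+\frac{144\,T^{5/6}}{5v}\Big(\lambda_0\sqrt{rL}+\sigma\sqrt{2d_x}\Big),$$

which implies (3). ∎

## 5. Conclusions and Future Directions

The regret guarantee for Hi-CCAB follows from a basic inequality and two variance calculations. Beyond means and covariances, normality is used only for the fourth-moment bound (8) below. The argument thus extends to contexts and perturbations with finite fourth moments, with a different burn-in period, and to reward errors with finite variance.

Our burn-in period is of order $(d_ad_x)^3$ for fixed $v$. Like that of CCWZ, it does not benefit from low rank, because both proofs establish curvature in every direction. It would be useful to find an equally short argument whose burn-in period reflects the $r(d_a+d_x)$ degrees of freedom of the model.

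# Supplementary Material

## EC.1. Technical Details for Proofs

Both proofs use the orthogonality of square-integrable martingale differences in a Euclidean space: cross terms have mean zero, so $\mathbb E\|\sum_iX_i\|^2=\sum_i\mathbb E\|X_i\|^2$. We also use $\|z_{s,\ell}\|=\|a_s\|\,\|x_{s,\ell}\|$.

### EC.1.1. Proof of Lemma 2

The terms $\varepsilon_{s,\ell}z_{s,\ell}$, in the order in which the errors are drawn, are martingale differences. Averaged over $\delta_s$, the quantity $\|a_s\|^2$ is at most $1+vd_a$ in an exploration round and at most $1$ otherwise. Hence

$$\mathbb E\|\xi_t\|^2=\frac{\sigma^2}{L^2}\sum_{s,\ell}\mathbb E\|z_{s,\ell}\|^2\le\frac{\sigma^2d_x}{L}\,(t+vd_an_t).$$

For $t\ge B$, inequality (2) gives $vd_an_t\le2p\,t^{2/3}\le t$. ∎

### EC.1.2. Proof of Lemma 1

Write $W_s=\frac1L\sum_\ell z_{s,\ell}z_{s,\ell}^\top\succeq0$, so that $G_t=\sum_{s\le t}W_s$.

**Analysis of one exploration round.** Let $s\in\mathcal J$, and fix $A\in\mathbb R^{d_a\times d_x}$. Averaging first over $\delta_s$ gives

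$$\mathbb E\big[(a_s^\top Ax_{s,\ell})^2\mid\mathcal F_{s-1}\big]=\mathbb E\big[(\hat a_s^\top Ax_{s,\ell})^2+v\|Ax_{s,\ell}\|^2\mid\mathcal F_{s-1}\big]\ge v\|A\|_F^2.$$

Since $a_s^\top Ax_{s,\ell}=\operatorname{vec}(A)^\top z_{s,\ell}$, this shows that

$$\overline W_s:=\mathbb E[W_s\mid\mathcal F_{s-1}]\succeq vI.\tag{7}$$

A Gaussian vector $\gamma$ with any mean satisfies $\mathbb E\|\gamma\|^4\le3(\mathbb E\|\gamma\|^2)^2$. Indeed, each coordinate has $\mathbb E\gamma_i^4\le3(\mathbb E\gamma_i^2)^2$, and Cauchy–Schwarz then gives $\mathbb E\gamma_i^2\gamma_j^2\le3\,\mathbb E\gamma_i^2\,\mathbb E\gamma_j^2$. Apply this first to $a_s$, given everything drawn before $\delta_s$, and then to $x_{s,\ell}$. By convexity of the squared norm,

$$\mathbb E\big[\|W_s\|_F^2\mid\mathcal F_{s-1}\big]\le\frac1L\sum_\ell\mathbb E\big[\|a_s\|^4\|x_{s,\ell}\|^4\mid\mathcal F_{s-1}\big]\le9(1+vd_a)^2d_x^2\le9v^2p^2.\tag{8}$$

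**Analysis of two blocks.** Let $m=\lfloor n_t/2\rfloor$. By (2) and $t\ge B$, we have $m\ge t^{2/3}/3$. Let $\mathcal J_1$ consist of the first $m$ exploration rounds and $\mathcal J_2$ of the next $m$. Put

$$M_j=\sum_{s\in\mathcal J_j}(W_s-\overline W_s),\qquad j=1,2.$$

Discarding the rounds outside $\mathcal J_j$ and using (7), we get

$$G_t\succeq\sum_{s\in\mathcal J_j}W_s\succeq\big(mv-\|M_j\|_F\big)I\qquad\text{for each }j.$$

So $\mathcal E_t$ can fail only if both $\|M_1\|_F$ and $\|M_2\|_F$ exceed $mv/2$.

Condition on the history before block $j$. By orthogonality and (8), the conditional mean of $\|M_j\|_F^2$ is at most $9mv^2p^2$, since centering does not increase a second moment. By Chebyshev's inequality, the conditional probability that $\|M_j\|_F>mv/2$ is at most $36p^2/m$. As $M_1$ is determined before the second block begins, the two bounds multiply:

$$\mathbb P(\mathcal E_t^c)\le\Big(\frac{36p^2}{m}\Big)^2\le\Big(\frac{108p^2}{t^{2/3}}\Big)^2\le\Big(\frac Bt\Big)^{4/3}.\qquad∎$$

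## EC.2. Details on the Exploration Variance

This section supports Remark 1. Throughout, $v=h$. Corollary 1 already covers $h\le\sqrt{d_x}$.

**The bound holds for all $h$ when $\lambda_0$ matches the noise.** CCWZ remark that $\lambda_0$ has order $\sigma\sqrt{d_x}$, although they do not assume this. If $\lambda_0\le\kappa\sigma\sqrt{d_x}$, then $r\le d_x$ gives

$$\lambda_0\sqrt{rL}+\sigma\sqrt{2d_x}\le(\kappa+2)\,\sigma d_x\sqrt L.$$

The last term of (4) therefore dominates the last term of (3) once $\log T\ge(\kappa+2)h$. So (4) holds for every $h$, with $C_h$ replaced by $\max\{C_h,e^{(\kappa+2)h}\}$.

**Without any restriction, the bound fails.** We show that no universal constants $c_1,\dots,c_4$ make (4) true, even if the constant in $B_{\rm init}$ depends arbitrarily on $(h,L,\lambda_0)$. Let $h\ge1$ and $T\ge192h$. Take $d_a=2$ and $d_x=L=\lambda_0=1$, and set

$$\Theta^*=\theta e_2,\qquad\theta=\frac1{200\,h\,T^{1/6}},\qquad\sigma=\frac1T.$$

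When the estimate is zero, let the greedy action be $e_1$. This agrees with the rule of CCWZ, which breaks ties in favor of the largest norm.

Define reference actions $\tilde a_1=a_1$ and $\tilde a_s=e_1+\delta_s$ for $s\ge2$, with rewards $\tilde y_s=\tilde a_s^\top\Theta^*x_s+\varepsilon_s$. Put

$$Y=\sum_{s\le T}s^{-1/2}\,|\tilde y_sx_s|\,\|\tilde a_s\|.$$

We have $\mathbb E[\|\tilde a_s\|^2\mid x_s]\le3h$, and $\tilde a_s^\top\Theta^*=0$ unless $s\in\mathcal J\cup\{1\}$. By (2), this set has at most $4s^{2/3}$ elements up to time $s$, so its $k$th element is at least $(k/4)^{3/2}$. The sum of $s^{-1/2}$ over its elements up to $T$ is thus at most $\sum_{k\le4T^{2/3}}(k/4)^{-3/4}\le16T^{1/6}$. Consequently,

$$\mathbb EY\le48h\theta T^{1/6}+2\sigma\sqrt{3hT}\le\tfrac12,\qquad\text{so}\qquad\mathbb P(Y<1)\ge\tfrac12.$$

Zero is the unique minimizer in (1) whenever $\|\sum_{s\le t}y_sx_sa_s\|<\sqrt t$. By induction, on the event $\{Y<1\}$ we have $a_t=\tilde a_t$ and $\widehat\Theta_t=0$ for all $t\le T$. Thus $\mathbb P(\widehat\Theta_t=0)\ge1/2$.

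The regret of the greedy action is always nonnegative, and it equals $\theta|x_{t+1}|$ when $\widehat\Theta_t=0$. Hence $\rho_1\ge0$ and $\rho_{t+1}\ge\theta/\sqrt{2\pi}$ for $1\le t<T$. This gives $\mathcal R(T)\ge\theta/3$, that is,

$$T^{1/6}\,\mathcal R(T)\ge\frac1{600h}.$$

For fixed $h$, the right side of (4) multiplied by $T^{1/6}$ tends to $\sqrt2\,c_3/h^2$ along these instances as $T\to\infty$. This is a contradiction when $h>850c_3$. ∎
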